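\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\polylog}{\operatorname{polylog}}

\begin{document}

\title{On the Service Capacity Region of Reading and Updating Many Coded Files with Little Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Popular content is often modified as well as read. An ordinary erasure code spreads the reads of a file over many nodes, but it cannot spread the updates. We ask how many file-sized nodes a system with $K$ files needs for its service capacity region to contain a given set of read and update rates, when each request goes to one of a fixed collection of node sets. Every code, linear or not, needs $\max\{K,\Phi\}$ nodes, where $\Phi$ is an explicit function of the demand set. Our main results are two binary linear constructions that approach this bound. Suppose that the peak read and update rates of each file are within a constant factor of each other. Then $(1+o(1))K$ nodes suffice whenever $\Phi\le K/\polylog K$, and $O(\Phi)$ nodes suffice whenever $\Phi\ge K\log^5K$. This determines the minimum number of nodes up to a constant factor outside a polylogarithmic window, and up to a polylogarithmic factor inside it. In particular, vanishing redundancy supports every mix of reads and updates of total rate $\sqrt K/\polylog K$, while no code with $O(K)$ nodes can guarantee more than $O(\sqrt K)$. With no assumption on the peak rates, the minimum is $(K+\Phi)^{1+o(1)}$.
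\end{abstract}

\section{Introduction}
\label{sec:intro}

A storage system has to be laid out before anyone knows which of its files will be popular. Akta\c{s} et al.~\cite{Aktas17} proposed to judge a layout by its service capacity region, the set of request rates that its nodes can sustain. They computed this region for MDS, simplex and hybrid codes, and asked how to design codes that make it as large as possible. Regions of further codes have since been studied, see e.g.,~\cite{Aktas21,LyMDS,YuRM}. The design question is usually posed as a covering problem: find the fewest nodes whose region contains a given set of demands. An exact answer for two files and binary linear codes, and bounds for more files, appear in~\cite{Kazemi,Kilic}. Batch codes address a discrete version, see e.g.,~\cite{IKOS,AsiYaakobi}.

These works concern reads. When a popular file also changes often, its updates become the bottleneck. In any code with one codeword per tuple of files, some node takes part in every update of a given file. For a single replicated object, quorum systems remove this bottleneck, and their capacity is of order $\sqrt N$ on $N$ nodes, see~\cite{Grid,NaorWool,Whittaker}. Giving each file its own quorum system, however, costs about $t^2$ nodes for every file that might reach read and update rate $t$. Coding has been used to support parallel writes in multi-port memories~\cite{LaForest,Jain}, and updates that avoid unavailable servers~\cite{JiaJia}.

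In this paper, we study the covering problem with both reads and updates, for an arbitrary demand set $\D$ and any number $K$ of files. Rates are measured in units of the service rate of one node. Let $\lambda_i$ and $\omega_i$ be the read and update rates of file $f_i$, let $r_i,w_i\ge1$ be their peak values over $\D$, and put
\begin{equation}
\label{eq:Phi}
\Phi=\sup_{(\lambda,\omega)\in\D}\ \sum_{i=1}^K\,(w_i\lambda_i+r_i\omega_i).
\end{equation}
The quorum argument shows that the minimum number of nodes satisfies $N^*(\D)\ge\max\{K,\Phi\}$. We show that this bound is nearly tight. If the ratios $r_i/w_i$ are bounded above and below, then for every $0<\delta\le1/2$,
\begin{align}
N^*(\D)&\le(1+\delta)K+\Phi\cdot\big(\delta^{-1}\log(K+\Phi)\big)^{O(1)},\label{eq:introA}\\
N^*(\D)&=O\big(\Phi+K\log^5K\big).\label{eq:introB}
\end{align}
For example, let any file receive requests at rate up to $t$, in any mix, and let the total rate be at most $T$, where $1\le t\le T\le Kt$. Then $\Phi=tT$. Storing the files separately takes $Kt^2$ nodes. Coding across files takes $(1+o(1))K$ nodes until $tT$ comes within a polylogarithmic factor of $K$, and no code with $O(K)$ nodes can go beyond $tT=O(K)$. Both bounds extend to unequal peaks, with a loss that depends on their ratio.

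Our codes are classical uses of CSS codes~\cite{CS,Steane}, and the rates of a single file correspond to the disjointness of its logical operators~\cite{JKY}. The direct way to obtain such codes with high rate is a product construction as in~\cite{BaconCasaccino}, applied to locally decodable codes. It loses a power of their query complexity, which is larger than polylogarithmic for the codes of~\cite{GKS,KMRS}. The main step toward~\eqref{eq:introA} avoids this loss. We build a small code whose inefficiency falls entirely on a few auxiliary symbols, and we recurse only on the other symbols. The losses of the levels then add instead of multiplying. To pass to arbitrary demand sets we place symbols at random, an idea that goes back to~\cite{UpfalWigderson,IKOS}. For~\eqref{eq:introB} we combine random placement with the planar quorum system of~\cite{NaorWool}, in a way that lets files of all popularity scales share the same nodes.

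{\it Organization:} Section~\ref{sec:model} gives the model, and Section~\ref{sec:examples} gives small examples. Section~\ref{sec:outer} proves the outer bound. Section~\ref{sec:blocks} constructs high-rate codes for demands that are limited only in total rate. Sections~\ref{sec:light} and~\ref{sec:heavy} prove the general forms of~\eqref{eq:introA} and~\eqref{eq:introB}.

\section{Problem Formulation}
\label{sec:model}

Files $f_1,\dots,f_K$ are elements of $\Sigma$, the set of bit strings of some fixed positive length. Each of $N$ nodes stores one element of $\Sigma$ and has service rate $\mu=1$. We write $\log$ for the binary logarithm and $\e_i$ for a unit vector.

\subsection{Reads and Updates}

We allow the same files to be represented by several states of the nodes.

\begin{defn}[Storage System]
A storage system is a set $\mathcal C\subseteq\Sigma^N$ of states together with an onto map $F=(F_1,\dots,F_K):\mathcal C\to\Sigma^K$. A set $R$ of nodes is a \emph{recovering set} of $f_i$ if the restriction of a state $x$ to $R$ determines $F_i(x)$. A set $U$ is an \emph{updating set} of $f_i$ if, for all $x\in\mathcal C$ and $\Delta\in\Sigma$, some $x'\in\mathcal C$ agrees with $x$ outside $U$ and has $F(x')=F(x)+\Delta\e_i$.
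\end{defn}

\begin{defn}[Service Capacity Region]
A system \emph{serves} $(\lambda,\omega)\in\mathbb R_{\ge0}^{2K}$ if each $\lambda_i$ can be split among the recovering sets of $f_i$, and each $\omega_i$ among its updating sets, so that the sets containing any one node receive total rate at most $1$. The service capacity region is the set of served vectors.
\end{defn}

The region is convex and closed under decreasing coordinates. For one-to-one $F$ and $\omega=0$, it is the region of~\cite{Aktas17}. As in~\cite{Aktas17,NaorWool}, the node sets are fixed. Schemes that relocate files and track them in a directory are outside the model.

A \emph{demand set} is a bounded set $\D\subset\mathbb R_{\ge0}^{2K}$, and $N^*(\D)$ is the least $N$ for which some system serves all of $\D$. Every system serves each of the $2K$ unit vectors by using all its nodes, so we assume that $\D$ contains them. Then
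\[
r_i=\sup_{\D}\lambda_i\ge1,\qquad w_i=\sup_{\D}\omega_i\ge1,\qquad r_iw_i\le\Phi,
\]
with $\Phi$ as in~\eqref{eq:Phi}. The \emph{imbalance} of $\D$ is
\[
\kappa=\max_i\,\max\{r_i/w_i,\ w_i/r_i\}\le\Phi .
\]

\subsection{XOR Systems}

All our constructions have the following form. We identify sets of nodes with vectors in $\F_2^N$.

\begin{defn}[XOR System]
An XOR system assigns to each file a nonempty family of \emph{read vectors} and a nonempty family of \emph{update vectors} in $\F_2^N$, such that
\begin{equation}
\label{eq:pairing}
\ip{R}{U}=\begin{cases}1,& i=j,\\ 0,& i\ne j,\end{cases}
\end{equation}
for every read vector $R$ of $f_i$ and update vector $U$ of $f_j$.
\end{defn}

The nodes start at zero. To add $\Delta$ to $f_j$, we XOR $\Delta$ into every node of one of its update vectors. To read $f_i$, we XOR the contents of the nodes of one of its read vectors. By~\eqref{eq:pairing}, the result is the sum of all updates made to $f_i$. The reachable states therefore form a storage system, in which read vectors are recovering sets and update vectors are updating sets. Concurrent requests are answered correctly if all nodes process them in the same order.

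We can \emph{concatenate} two XOR systems by treating the nodes of the outer one, which we then call \emph{symbols}, as files of the inner one. A read vector of the result is a sum of inner read vectors, one for each symbol of an outer read vector, and likewise for updates. Bilinearity gives~\eqref{eq:pairing}. A node lies in such a sum only if it lies in one of the terms. Hence the result serves a demand whenever the inner system serves the rates that the outer system passes to its symbols.

\begin{defn}[Block]
An \emph{$(r,w)$-block} is an XOR system in which every file has a random read vector that contains each node with probability at most $1/r$, and a random update vector that contains each node with probability at most $1/w$.
\end{defn}

An $(r,w)$-block serves every demand with
\begin{equation}
\label{eq:block}
\frac1r\sum_i\lambda_i+\frac1w\sum_i\omega_i\le1 .
\end{equation}
Exchanging reads and updates turns it into a $(w,r)$-block. A disjoint union of $(r,w)$-blocks is an $(r,w)$-block. The \emph{product} of an $(r,w)$-block and an $(r',w')$-block has pairs of files as its files, pairs of nodes as its nodes, and vectors $R\otimes R'$ and $U\otimes U'$. It is an $(rr',ww')$-block.

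\begin{rem}
A client that overwrites a file without knowing its value can read it and then add the difference. If $w_i\le r_i$ for all $i$, counting these extra reads at most triples $\Phi$ and doubles $\kappa$.
\end{rem}

\section{Examples of Service Capacity Regions}
\label{sec:examples}

\subsection{Conventional Coding}
Let $F$ be one-to-one, as it is for repetition, MDS, simplex and hybrid codes. Fix a state and $\Delta\ne0$. Exactly one state represents the result of adding $\Delta$ to $f_i$. A node at which the two states differ lies in every updating set of $f_i$. Thus $\omega_i\le1$, however many nodes there are.

\subsection{Grid Coding}
Store one file on an array with $r$ rows and $w$ columns. Read it along any row and update it along any column, as in~\cite{Grid,LaForest}. This is an $(r,w)$-block with one file and $rw$ nodes.

\subsection{Simplex Coding with an Offset}
Two files $a$ and $b$ can share a $2\times2$ array whose states are
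\[
\begin{bmatrix} z & z+a\\ z+b & z+a+b\end{bmatrix},\qquad z\in\Sigma .
\]
File $a$ is read along either row and updated along either column, and file $b$ the other way around. More generally, let node $y\in\{0,1\}^K$ store $z+\sum_iy_if_i$. This is the simplex code with one more node and a free offset. File $f_i$ is read from any pair $\{y,y+\e_i\}$, and it is updated on either of the halves $y_i=0$ and $y_i=1$. We get a $(2^{K-1},2)$-block. It has the read region found in~\cite{Aktas17} and doubles the update rate, but its length is exponential in $K$.

\section{Outer Bound and Hot Sets}
\label{sec:outer}

The next bound applies the load argument for quorum systems~\cite{NaorWool} to all files at once.

\begin{thm}[Outer Bound]
\label{thm:outer}
For every demand set, $N^*(\D)\ge\max\{K,\Phi\}$.
\end{thm}
\begin{proof}
Since $F$ is onto, $N\ge K$. Every recovering set $R$ of $f_i$ meets every updating set $U$ of $f_i$. Otherwise an update on $U$ would change $f_i$ without changing the contents of $R$. So in any valid split, the nodes of $R$ carry total load at least $\omega_i$. This holds for every demand in $\D$, and hence $|R|\ge w_i$. In the same way, $|U|\ge r_i$. Serving $(\lambda,\omega)$ therefore places total load at least $\sum_i(w_i\lambda_i+r_i\omega_i)$ on the $N$ nodes.
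\end{proof}

Applied to one file at a time, the theorem shows that storing the files on separate groups of nodes takes at least $\sum_ir_iw_i$ nodes.

Call a set $H$ of files a \emph{hot set} if $\sum_{i\in H}r_iw_i\le2\Phi$. To \emph{serve $H$} means to serve rates $(r_i,w_i)$ for all $i\in H$ at once, with zero rates for the other files.

\begin{lem}
\label{lem:hot}
A system that serves every hot set serves $\D$.
\end{lem}
\begin{proof}
Given $(\lambda,\omega)\in\D$, let $x_i=\max\{\lambda_i/r_i,\omega_i/w_i\}$. Then $x$ lies in the polytope $\{x\in[0,1]^K:\sum_ir_iw_ix_i\le\Phi\}$. A vertex of this polytope has at most one fractional coordinate. Since $r_iw_i\le\Phi$, its support is a hot set. The claim follows because the region is convex and closed under decreasing coordinates.
\end{proof}

\section{Subcube and Plane Coded Systems}
\label{sec:blocks}

By Theorem~\ref{thm:outer}, an $(r,w)$-block has at least $rw$ nodes. In this section we come close to that size with almost as many files as nodes.

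\subsection{Subcube Coding}

Let the nodes be $\{0,1\}^n$. A \emph{box} of size $2^j$ is a set $\{0,1\}^j\times\{z\}$ with $z\in\{0,1\}^{n-j}$. We describe a file by such a box and a \emph{word} $\sigma\in\{0,1\}^j$. Its read vectors are the subcubes of the box whose free coordinates are the positions of the ones of $\sigma$. Its update vectors are those whose free coordinates are the positions of the zeros. If $\sigma$ has $a$ zeros and $b$ ones, then the $2^a$ read vectors partition the box, and so do the $2^b$ update vectors. Such subcube sums appear in Reed's decoder~\cite{Reed} and in quantum Reed--Muller codes~\cite{Steane}.

Two words \emph{cross} if they read $(1,0)$ at some common position and $(0,1)$ at another. A word is \emph{balanced} if it has equally many zeros and ones. Distinct balanced words of the same length cross.

\begin{lem}
\label{lem:cube}
If any two files with intersecting boxes have crossing words, then the vectors above form an XOR system. In particular, for all $k,t\ge1$ there is a $(t,t)$-block with $k$ files and $O(t^2+k\sqrt{\log 2k})$ nodes.
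\end{lem}
\begin{proof}
A read vector and an update vector of the same file meet in exactly one node. Take a read vector and an update vector of different files. If the boxes are disjoint, so are the vectors. Otherwise the two subcubes have a common free coordinate, and flipping it pairs up the nodes of their intersection. This proves~\eqref{eq:pairing}.

For the second claim, use $k$ balanced words on the whole cube $\{0,1\}^{2g}$. Take the least $g\ge1$ with $2^g\ge t$ and $\binom{2g}{g}\ge k$, and recall that $\binom{2g}{g}\ge4^g/(2\sqrt g)$.
\end{proof}

The rate of these blocks tends to zero. We will use them for only a small fraction of the symbols.

\subsection{Plane Coding}

We need the fact that lines have low rank in characteristic two. The argument is that of Guo, Kopparty and Sudan~\cite{GKS}.

\begin{lem}
\label{lem:rank}
Let $d=2^b\ge2$ and $q=2^u$. The indicator vectors of the lines of $\F_q^d$ span a binary space of dimension at most $q^d(1-2^{-bd})^{\lfloor u/b\rfloor}$. For $d=2$ this bound is $3^u$.
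\end{lem}
\begin{proof}
The rank over $\F_2$ equals the rank over $\F_q$. The monomials $x_1^{\nu_1}\cdots x_d^{\nu_d}$ with $0\le\nu_i<q$ are a basis of the functions on $\F_q^d$. Fix $\lfloor u/b\rfloor$ disjoint runs of $b$ consecutive binary digit positions. Call a monomial good if all its exponents vanish on one common run. The stated bound is the number of monomials that are not good, so it suffices to show that a good monomial sums to zero on every line.

Squaring such a sum rotates the $u$ digits of each exponent, because $x^q=x$. We may therefore assume that the common run is the most significant one. Then $\nu_i\le q/d-1$ for all $i$. On a line, the monomial becomes a univariate polynomial of degree at most $q-2$, and such a polynomial sums to zero over $\F_q$.
\end{proof}

\begin{lem}
\label{lem:plane}
Let $q=2^u$ with $u\ge1$, and let $s\ge2$. There is a $(q^{s-2},q^{s-2})$-block with $k=q^{2s}$ files and at most
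\[
\Big(1+O\big(s^{3/2}\sqrt u\,(3/4)^u\big)\Big)\,k
\]
nodes.
\end{lem}
\begin{proof}
\textit{Step 1 (one plane):} Let $\Pi=\F_q^2$ and $\rho=3^u$. By Lemma~\ref{lem:rank}, there is a binary $\rho\times q^2$ matrix $V$ such that every line $\ell$ can be written as $\ell=V^{\mathsf T}\alpha(\ell)$ with $\alpha(\ell)\in\F_2^\rho$. We store files indexed by $\Pi$ in $q^2$ \emph{main} symbols followed by $2\rho$ \emph{auxiliary} symbols. For lines $\ell\ni i$ and $\ell'\ni j$, define
\begin{align*}
R_{i,\ell}&=\big(\e_i+\ell,\ \ \alpha(\ell),\ \ V\e_i\big),\\
U_{j,\ell'}&=\big(\e_j+\ell',\ \ V(\e_j+\ell'),\ \ \alpha(\ell')\big).
\end{align*}
Their inner product is
\[
\ip{\e_i+\ell}{\e_j+\ell'}+\ip{\ell}{\e_j+\ell'}+\ip{\e_i}{\ell'}=\ip{\e_i}{\e_j},
\]
so this is an XOR system. (Adding coordinates to cancel an unwanted pairing of low rank is also the idea of entanglement-assisted codes~\cite{BDH}.) A request for $i$ uses the main symbols of $\ell\setminus\{i\}$. If $\ell$ is a uniformly random line through $i$, each main symbol is used with probability at most $1/q$. An auxiliary symbol may be used by every request.

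\textit{Step 2 (recursion):} Index the $k$ files by $\Pi^s$, and call them the main symbols of level $0$. For $j=1,\dots,s$, split the main symbols of level $j-1$ into planes by fixing all coordinates except the $j$th, and store each plane as in Step~1. This produces the main symbols of level $j$, again indexed by $\Pi^s$, and $2\rho$ auxiliary symbols per plane. Each main symbol of level $s$ gets its own node.

The \emph{prefix} of a plane of level $j$ is its first $j-1$ coordinates. The planes with a given prefix have $2\rho q^{2(s-j)}$ auxiliary symbols in all. We store these together in one $(t_j,t_j)$-block from Lemma~\ref{lem:cube}, where $t_j=2\rho q^{s-j-1}\ge1$. The result is a repeated concatenation, and hence an XOR system.

\textit{Step 3 (load):} To read or update file $(i_1,\dots,i_s)$, choose independent uniform lines $\ell_j\ni i_j$, and use $\ell_j$ in all planes of level $j$. The main symbols of level $j$ that are used are
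\[
(p_1,\dots,p_j,i_{j+1},\dots,i_s)\quad\text{with } p_h\in\ell_h\setminus\{i_h\}\text{ for }h\le j .
\]
So a main symbol of level $s$ is used with probability at most $q^{-s}$. Among the planes of level $j$ with a given prefix, at most one is used, and this happens with probability at most $q^{1-j}$. That plane contributes at most $2\rho$ auxiliary symbols, and each of them uses a given node of their block with probability at most $1/t_j$. The node is therefore used with probability at most $2\rho q^{1-j}/t_j=q^{2-s}$.

\textit{Step 4 (size):} Level $j$ has $q^{2j-2}$ prefixes. By Lemma~\ref{lem:cube}, its blocks have
\[
O\big(\rho^2q^{2s-4}+\rho q^{2s-2}\sqrt{us}\big)=O\big(k\,(3/4)^u\sqrt{us}\big)
\]
nodes in all, since $\rho/q^2=(3/4)^u$. Summing over the $s$ levels gives the claim.
\end{proof}

\subsection{Arbitrary Read and Update Rates}

\begin{thm}[High-Rate Blocks]
\label{thm:block}
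For every $0<\epsilon\le1$ there is a constant $C$ such that the following holds. Let $r,w\ge1$, $\kappa=\max\{r/w,w/r\}$ and $0<\delta\le1/2$. There is an $(r,w)$-block with $k$ files and at most $(1+\delta)k$ nodes, where
\[
1\le k\le rw\,\kappa^{\epsilon}\big(\delta^{-1}\log(4rw)\big)^{C}.
\]
\end{thm}
\begin{proof}
By symmetry let $r\ge w$. Put $\Lambda=\delta^{-1}\log(4rw)\ge4$. Apply Lemma~\ref{lem:plane} with $u=\lceil C'\log\Lambda\rceil$ and the least $s\ge2$ such that $q^{s-2}\ge w$. Then $s\le3+\log w$. For a large absolute constant $C'$, we get a $(w,w)$-block with at most $1+\delta/3$ nodes per file. It has $q^{2s}\le q^6w^2\le w^2\Lambda^{O(1)}$ files.

Next, fix a power of two $d\ge2$ with $1/(d-1)\le\epsilon$. Let $Q$ be the least power of two such that $Q^{d-1}\ge\kappa$ and the bound of Lemma~\ref{lem:rank} for $\F_Q^d$ is at most $\delta Q^d/4$. Then $Q^d\le\kappa^{1+\epsilon}\Lambda^{O_\epsilon(1)}$. Consider the binary code of length $Q^d$ that is orthogonal to all lines, and index files by an information set of this code. The update vector of $j$ is the codeword that equals $\e_j$ on the information set. The read vectors of $i$ are the vectors $\e_i+\ell$ with $\ell\ni i$. Condition~\eqref{eq:pairing} holds. A random line through $i$ contains any other given point with probability at most $Q^{1-d}$. So this is a $(\kappa,1)$-block with at most $1+\delta/3$ nodes per file.

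The product of the two blocks has the stated parameters.
\end{proof}

\section{Light Demand: Vanishing Redundancy}
\label{sec:light}

For a general demand set, many files can be at their peak rates together. Simply dividing the files among blocks fails, because all of them may lie in one block. We therefore give each file symbols in several random blocks.

\begin{lem}
\label{lem:balls}
Throw $z$ balls independently and uniformly into $B$ bins, of which at most $\eta B-z$ are marked, where $\eta\le1$. The probability that every ball lands in a marked bin or shares its bin with another ball is at most $(4\eta)^{z/2}$.
\end{lem}
\begin{proof}
Throw the balls in order. On the given event, at least half of them land in a bin that is marked or already occupied. Each ball does so with conditional probability at most $\eta$, and there are at most $2^z$ choices for the set of such balls.
\end{proof}

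\begin{thm}
\label{thm:light}
For every $0<\epsilon\le1$ there is a constant $C$ such that, for every demand set $\D$ and every $0<\delta\le1/2$, some XOR system serves $\D$ with at most
\[
(1+\delta)K+\Phi\,\kappa^{\epsilon}\big(\delta^{-1}\log(K+\Phi)\big)^{C}
\]
nodes.
\end{thm}
\begin{proof}
Let $L=\log(4K+4\Phi)$. We write $\mathrm{poly}$ for any quantity that is at most $(L/\delta)^{O_\epsilon(1)}$. Round all peaks up to powers of two. This divides the files into at most $L^2$ classes, which we store on separate nodes. Fix a class with $K'$ files and rounded peaks $(r,w)$. A hot set contains at most $h=8\Phi/(rw)$ files of this class, and $h\ge1$.

\textit{Step 1 (construction):} Let $D=\lceil L\rceil$. Theorem~\ref{thm:block} gives a $(D,D)$-block with $k_0\le\mathrm{poly}$ files and $n_0\le(1+\delta)k_0$ symbols. Divide the class into $\lceil K'/k_0\rceil$ groups of at most $k_0$ files, and store each group in a copy of this block. There are $M\le(1+\delta)K'+n_0$ symbols in all.

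A \emph{bin} is a $(2k_0r,2k_0w)$-block with $k_1$ files and at most $(1+\delta)k_1$ nodes. By Theorem~\ref{thm:block}, and taking a disjoint union of copies if necessary, we can arrange that
\[
5\delta^{-2}\ln(4M)\le k_1\le rw\,\kappa^\epsilon\cdot\mathrm{poly}.
\]
Take $B=\lceil(1+\delta)M/k_1+16hn_0^3\rceil$ bins, and send each symbol to an independent uniform bin. The expected number of symbols in a bin is at most $k_1/(1+\delta)$. By the Chernoff bound, a given symbol shares its bin with $k_1$ or more others with probability at most $\exp(-\delta^2k_1/5)\le1/(4M)$. So with probability at least $3/4$, every symbol can be stored as a file of its bin.

\textit{Step 2 (collisions):} Let $G$ be a nonempty set of at most $h$ groups. Call a symbol of these groups \emph{blocked} if it shares its bin with another symbol of these groups. Suppose that every group in $G$ has at least $D$ blocked symbols. There are at most $n_0^{D|G|}$ ways to choose $D$ symbols from each group. For a fixed choice, first place the remaining symbols of $G$ and mark their bins. Then apply Lemma~\ref{lem:balls} with $\eta=1/(16n_0^2)$, which is allowed because $hn_0\le\eta B$. The event thus has probability at most
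\[
n_0^{D|G|}(2n_0)^{-D|G|}\le(4K)^{-|G|}.
\]
Summing over $G$ gives at most $\sum_{j\ge1}K^j(4K)^{-j}=1/3$. We can therefore fix a placement in which no bin overflows and every such $G$ contains a group with fewer than $D$ blocked symbols.

\textit{Step 3 (service):} Given a hot set, let $G$ consist of the groups that it meets. Take a group with fewer than $D$ blocked symbols. A random read vector of a $(D,D)$-block meets these symbols with probability less than one. Hence each file of the group has a read vector, and likewise an update vector, that avoids them. Send all requests for the file to these two vectors. Remove the group from $G$ and repeat.

A symbol put into use shares its bin with no other symbol of its own group or of the groups still to be served. So each bin ends up with at most one symbol in use. That symbol has read rate at most $k_0r$ and update rate at most $k_0w$, and the bin serves these rates by~\eqref{eq:block}. By Lemma~\ref{lem:hot}, the classes together serve $\D$.

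\textit{Step 4 (size):} The class uses at most
\[
(1+\delta)k_1B\le(1+\delta)^3K'+\Phi\kappa^\epsilon\cdot\mathrm{poly}
\]
nodes. Sum over the classes, and replace $\delta$ by $\delta/7$.
\end{proof}

\section{Heavy Demand: Matching the Outer Bound up to a Constant}
\label{sec:heavy}

When $\Phi$ is much larger than $K$, we want to remove the logarithms that multiply it. We can then no longer give each class its own nodes, and the outer code may lose only a constant factor.

\subsection{Path Coding}

Take the square lattice on $\{0,\dots,c\}\times\{1,\dots,c\}$. Merge its left side into a source and its right side into a sink, and delete the loops. The resulting graph has $c^2+(c-1)^2\le2c^2$ edges. By a \emph{path} we mean a simple path from source to sink. By a \emph{cut} we mean a minimal set of edges that separates them. A path and a cut share an odd number of edges. So we get an XOR system for one file, with edges as symbols, paths as read vectors and cuts as update vectors. This \emph{path system} is the geometry of the Paths quorum system~\cite{NaorWool} and of the planar code~\cite{BravyiKitaev}.

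The planar dual of the graph, with the top and bottom as terminals, is isomorphic to the graph, and duality exchanges paths and cuts. Every path or cut has at least $c$ edges. There are at most $c\,3^{l-1}$ paths with $l$ edges, and hence at most that many cuts.

\begin{lem}
\label{lem:paths}
Suppose that some edges are blocked, and that fewer than half of the edges of every path and of every cut are blocked. Then the unblocked edges contain at least $c/2$ edge-disjoint paths, and they contain at least $c/2$ edge-disjoint cuts.
\end{lem}
\begin{proof}
Every cut has more than $c/2$ unblocked edges, so Menger's theorem gives the paths. The same argument in the dual gives the cuts.
\end{proof}

\subsection{Sharing Nodes Across Scales}

\begin{thm}
\label{thm:heavy}
There is an absolute constant $C$ such that every demand set $\D$ is served by an XOR system with at most
\[
C\big(\Phi+\kappa K\log^5(4\kappa K)\big)
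\]
nodes.
\end{thm}
\begin{proof}
Let $L=\log(4\kappa K)$, $c=\lceil L\rceil$ and $P=\Phi+C_0\kappa KL^5$, where $C_0$ is a large absolute constant. The implied constants below do not depend on $C_0$.

A file with $r_iw_i\le P/K$ gets its own grid with $\lceil2r_i\rceil$ rows and $\lceil2w_i\rceil$ columns, which serves both of its peak rates at once. These grids use at most $9P$ nodes. From now on we consider only files with $P/K<r_iw_i\le P$. For these, $\min\{r_i,w_i\}^2>C_0L^5$.

\textit{Step 1 (boxes):} Put $a_i=\lceil\log(4r_i/c)\rceil$, $b_i=\lceil\log(4w_i/c)\rceil$ and $m_i=2^{a_i+b_i}$, so that
\begin{equation}
\label{eq:mi}
16\,r_iw_i/c^2\le m_i<64\,r_iw_i/c^2 .
\end{equation}
Let the nodes be $\{0,1\}^n$, where $N=2^n$ is the least power of two that is at least $2^{39}P$. Store each file in its own path system. Give every edge of file $i$ an independent uniformly random box of size $m_i$.

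\textit{Step 2 (words):} We want to give each edge of file $i$ a word with $a_i$ zeros and $b_i$ ones, so that Lemma~\ref{lem:cube} applies. By~\eqref{eq:mi}, at most $L+1$ box sizes occur. Assign them distinct balanced \emph{tags} of a common length $2\tau$, with $4^\tau=O(L^{5/4})$. For a size $m$ that occurs, let
\[
g=\Big\lfloor\tfrac12\log\frac{m}{2\kappa}\Big\rfloor-\tau,\qquad M=\binom{2g}{g}.
\]
Since $|a_i-b_i|\le\log2\kappa$, every file with $m_i=m$ has $\min\{a_i,b_i\}\ge\tau+g$. We claim that for large $C_0$,
\begin{equation}
\label{eq:M}
M\ge10L\qquad\text{and}\qquad M\ge12c^2Km/N .
\end{equation}
Indeed, \eqref{eq:mi} gives $m/\kappa\ge4C_0L^3$. Hence
\[
4^g\ge\frac{m}{8\kappa4^\tau}=\Omega(C_0L^{7/4}).
\]
As $M\ge4^g/(2\sqrt g)\ge\frac12(4^g)^{3/4}$, the first inequality follows. Also $M\ge m/(16\kappa4^\tau\sqrt n)$, so the second one holds if
\[
N/\sqrt n\ge192\,\kappa Kc^24^\tau=O(\kappa KL^{13/4}).
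\]
This is true because $N\ge C_0\kappa KL^5$ and $x/\sqrt{\log x}$ increases for $x\ge2$, which gives $N/\sqrt n=\Omega(\sqrt{C_0}\,\kappa KL^{9/2})$.

There are at most $2c^2K$ edges in all. By~\eqref{eq:M}, a given edge has the same box as $M$ or more other edges with probability at most
\[
\binom{2c^2K}{M}\Big(\frac mN\Big)^M\le\Big(\frac{6c^2Km}{MN}\Big)^M\le2^{-10L}.
\]
So with probability at least $3/4$, this happens for no edge. We can then give the edges with a common box distinct balanced \emph{bodies} of length $2g$. The word of an edge is its tag, then its body, then any suffix that completes it to $a_i$ zeros and $b_i$ ones. If two boxes intersect, then either their sizes differ and the tags cross, or they coincide and the bodies cross. By Lemma~\ref{lem:cube} and concatenation, we have an XOR system.

\textit{Step 3 (collisions):} Let $H$ be a nonempty hot set. Call an edge of a file in $H$ \emph{blocked} if its box meets the box of another edge of a file in $H$. Call a file \emph{stuck} if at least half of the edges of one of its paths or cuts are blocked. We bound the probability that all files in $H$ are stuck.

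A large box is likely to meet some small one, so we examine only the smaller boxes. Let $H'$ consist of $\lceil|H|/2\rceil$ files of $H$ with the smallest $m_i$, and let $m^*$ be the largest $m_i$ in $H'$. At least $|H|-|H'|+1\ge|H'|$ files of $H$ have $m_i\ge m^*$. Together with~\eqref{eq:mi}, this gives
\[
\sum_{i\in H}\max\{m_i,m^*\}\le2\sum_{i\in H}m_i\le256P/c^2 .
\]
Regard the $B=N/m^*$ boxes of size $m^*$ as bins. An edge of file $i$ meets $\max\{m_i,m^*\}/m^*$ bins. Summed over all edges of files in $H$, this is at most $512P/m^*\le2^{-30}B$. The boxes of the edges of files in $H'$ lie in independent uniform bins.

Suppose that all files in $H'$ are stuck. For each $i\in H'$, choose a path or cut with $l_i\ge c$ edges, and a set of at least $l_i/2$ blocked edges in it. For a given length $l\ge c$, there are at most $2c\,3^{l-1}2^l\le16^l$ choices. Fix all the choices. Place the unchosen edges of files in $H$ first, and mark the bins that they meet. A chosen edge can be blocked only if its bin is marked or holds another chosen edge. By Lemma~\ref{lem:balls} with $\eta=2^{-30}$, all chosen edges are blocked with probability at most $\prod_{i\in H'}2^{-7l_i}$. Hence all files in $H$ are stuck with probability at most
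\[
\Big(\sum_{l\ge c}8^{-l}\Big)^{|H'|}\le4^{-c|H'|}\le(4K)^{-|H|}.
\]
The sum over $H$ is at most $1/3$. We can therefore fix boxes for which Step~2 succeeds and every nonempty hot set contains a file that is not stuck.

\textit{Step 4 (service):} Given a hot set $H$, take a file $i$ that is not stuck. Split its reads evenly over the paths from Lemma~\ref{lem:paths}, and its updates evenly over the cuts. An edge in use has read rate at most $2r_i/c\le2^{a_i-1}$ and update rate at most $2w_i/c\le2^{b_i-1}$. Splitting these rates evenly over its subcubes puts load at most $1$ on each node of its box. The edge is unblocked, so this box meets no other box of a file in $H$. Now remove $i$ and repeat with the smaller hot set. All boxes that are put into use are disjoint, so $H$ is served.

By Lemma~\ref{lem:hot}, the system serves $\D$. It has at most $(2^{40}+9)P$ nodes.
\end{proof}

\begin{rem}
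The dependence on $\kappa$ in Theorem~\ref{thm:heavy} cannot be dropped. Take one-bit files and all read demands of total rate at most $t$, so that $\Phi=\kappa=t$. If $N=O(t)$, then at least half of the reads of a file at rate $t$ use recovering sets of bounded size. Fixing one state for each tuple of files gives a smooth code with a bounded number of queries. By the bound of Katz and Trevisan~\cite{KT}, this forces $N\ge K^{1+\Omega(1)}$.
\end{rem}

\begin{coro}
\label{cor:main}
There is an absolute constant $C$ such that the following hold as $K\to\infty$.
\begin{enumerate}
\item If $\kappa=O(1)$ and $\Phi\le K/\log^CK$, then $N^*(\D)=(1+o(1))K$.
\item If $\kappa=O(1)$ and $\Phi\ge K\log^5K$, then $N^*(\D)=\Theta(\Phi)$.
\item For arbitrary $\kappa$, we have $N^*(\D)=(K+\Phi)^{1+o(1)}$. If $\Phi\le K^{1-\epsilon}$ for a fixed $\epsilon>0$, then $N^*(\D)=(1+o(1))K$.
\end{enumerate}
\end{coro}
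\begin{proof}
The lower bounds are Theorem~\ref{thm:outer}. Part~2 follows from Theorem~\ref{thm:heavy}. Parts~1 and~3 follow from Theorem~\ref{thm:light} with $\delta=1/\log K$, using $\kappa\le\Phi$ for Part~3.
\end{proof}

\section{Concluding Remarks}
\label{sec:conclusion}

A system that is both read and updated needs $K$ nodes to hold its files, and $\Phi$ nodes because reads must meet updates. We have shown that, when the peak read and update rates of each file are comparable, these two constraints determine the number of nodes for every demand set, up to a constant factor outside a polylogarithmic window. Below the window, tolerance to changing popularity costs a vanishing fraction of the storage.

We have not closed the window. Even for demands of total rate $t$, we do not know whether $O(K+t^2)$ nodes always suffice; Lemma~\ref{lem:cube} gives $O(K\sqrt{\log K}+t^2)$. For very unequal peaks, which include the read-only problem of~\cite{Aktas17}, our general bounds determine only the exponent of $N^*(\D)$. Our constants and powers of logarithms are large, and the placements in Theorems~\ref{thm:light} and~\ref{thm:heavy} are random. Finding explicit codes of practical size remains open.

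\end{document}
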